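# The Exact Regret of Reinforcement Learning in a Birth and Death Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal instance-dependent regret of undiscounted reinforcement learning in a controlled birth and death process. The rates and running costs are unknown and may vary freely from state to state, and the number of states $S$ may be infinite. Unless some action is extremely close to being optimal, the optimal regret at time $T$ is

$$\sum_s \Gamma(s)\,\log_+\!\big(T^{1+o(1)}\,m^*(s)\big),$$

where $m^*$ is the stationary measure of the optimal policy and $\Gamma(s)$ is the Burnetas–Katehakis coefficient of state $s$. We prove the lower bound for all consistent learners and give an algorithm that attains it. The $o(1)$ is uniform in $S$, and no term involves the diameter. With an infinite buffer, logarithmic regret is impossible. We obtain $\log^3T$ for the M/M/1 queue and $\log^2T/\log\log T$ for the queue with impatient jobs, with exact constants.

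## 1 Introduction

The regret of learning in a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$ is of order $\sqrt{DSAT}$ in the worst case [9, 18]. On a given MDP it is much smaller. Extending the bandit theorem of Lai and Robbins [11], Burnetas and Katehakis [5] showed that the optimal regret in a finite ergodic MDP is asymptotic to $\sum_s\Gamma(s)\log T$, with an explicit coefficient $\Gamma(s)$ for each state. Related results hold for structured [8, 14], continuous-time [6] and communicating [3, 4] MDPs. They fix a finite state space, or a finite set of policies, and then let $T$ grow.

**Learning in Queueing Systems.** This order of limits does not suit queues. A stable queue needs a time at least exponential in $S$ to fill its buffer, and $\sum_s\Gamma(s)$ diverges when the buffer is infinite.

Anselmi, Gaujal and Rebuffi [2] asked whether $S$ and $D$ really affect the regret in a queue. They suggested that a learner should not have to pay for the states that the optimal policy rarely visits. For a queue with impatient jobs, they bounded the regret of a variant of UCRL2 by a term $\tilde O(\sqrt{AT})$ free of $S$, plus a second term polynomial in $D$. Their first term involves the stationary measure of the slowest policy. Their second term exceeds $T$ until every state has been visited many times. The following question therefore remained open: *how much does a learner have to pay for a state, as a function of how often the optimal policy visits it?*

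**Our Contribution.** We answer this question exactly for birth and death processes. State $s$ costs $\Gamma(s)\log_+(Tm^*(s))$, which is the regret of a bandit problem with horizon $Tm^*(s)$. States with $m^*(s)<1/T$ are free. Thus $S$ matters only as long as the optimal policy would fill the buffer before time $T$, and the diameter does not matter at all.

The result is uniform in $S\le\infty$ and holds for almost every choice of the rates. All actions but one may be destabilizing. To our knowledge, it is the first exact regret asymptotics for MDPs with infinitely many states and unrelated unknown parameters in each state.

## 2 Reinforcement Learning Framework

We work in continuous time, because a queue with impatient jobs and an infinite buffer cannot be uniformized. The states are the integers $0\le s<S$, with $2\le S\le\infty$, and there are $A\ge2$ actions. The system starts in state $0$. A learner $\mathbb L$ chooses its action $a_t$ from past observations, possibly at random, and may know $S$ and the horizon $T$. We write $N_t(s,a)$ for the time spent in state $s$ under action $a$ up to time $t$, and $N_t(s)=\sum_aN_t(s,a)$.

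### 2.1 Undiscounted Regret

**Definition 2.1.** If $g$ is the optimal average cost of the MDP $M$, the regret is

$$\mathrm{Reg}(M,\mathbb L,T)=\mathbb E[\text{cost paid during }[0,T]]-Tg .$$

### 2.2 The Logarithmic Law for Finite MDPs

Each suboptimal pair $(s,a)$ has a *gap* $\Delta(s,a)$, the rate at which playing it creates regret. It also has an *information rate* $K(s,a)$, the rate at which playing it gives evidence that it is not optimal. The theorem of [5] says that in a finite ergodic MDP the pair must be played for a time $(1+o(1))\log T/K(s,a)$, and that this suffices. If $\pi^*$ is the optimal policy, the coefficient of state $s$ is therefore

$$\Gamma(s)=\sum_{a\ne\pi^*(s)}\frac{\Delta(s,a)}{K(s,a)}. \tag{1}$$

We define $\Delta$ and $K$ for our model below. The theorem of [5] is not used in the proofs.

## 3 Controlled Birth and Death Processes

In state $s$ under action $a$, the learner observes three independent Poisson clocks with unknown rates $\theta(s,a)=(\lambda,\mu,w)$.

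- The first brings a job, which is lost if $s=S-1$.
- The second removes the job in service, if there is one.
- The third charges one unit of running cost.

Each waiting job also abandons at a known rate $\gamma\ge0$. A known cost $\kappa s$ per unit of time, with $\kappa>0$, accounts for holding and abandonment. The death rate in state $s\ge1$ is thus $\mu+\gamma(s-1)$.

One *reference action* $a_0$ is known to be stabilizing. For $\Lambda\ge2$, let $\Theta_{s,a}$ be the cube $[1/\Lambda,\Lambda]^3$, restricted when $a=a_0$ and $s\ge\Lambda$ by

$$\lambda\le(1-1/\Lambda)\,(\mu+\gamma(s-1)). \tag{2}$$

Let $\mathcal M_\Lambda$ be the set of MDPs, with any $S$, such that $\theta(s,a)\in\Theta_{s,a}$ for all pairs. If $\gamma>0$ and the rates are bounded, (2) is automatic for large $\Lambda$. The dynamics of [2], with a constant arrival rate, correspond to $\mu(s,a)=a+\gamma$. As in [2], the learner assumes no relation between the unknown parameters of different pairs.

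Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda,A,\kappa,\gamma$ and may change from line to line.

### 3.1 Properties of $\mathcal M_\Lambda$

Let $g$ be a number and $u$ a sequence with $u(0)=0$ and $u(s)=0$ for $s\ge S$. They define the affine functions

$$\phi_s(\lambda,\mu,w)=\kappa s+w-g+\lambda\,u(s+1)-(\mu+\gamma(s-1))\,u(s).$$

The optimality equation, in which $u(s)$ is the variation of the bias between $s-1$ and $s$, reads

$$\min_a\phi_s(\theta(s,a))=0,\qquad 0\le s<S. \tag{3}$$

The natural scale of $u$ is $\sigma(s)=(1+s)/(1+\gamma s)$. The next two lemmas are proved in Appendix B.1.

**Lemma 3.1.** *For $M\in\mathcal M_\Lambda$, equation (3) has a solution with $0\le g\le C$, $|u(s)|\le C\sigma(s)$, and $u(s)\ge c\sigma(s)$ for $C\le s<S$. Some policy $\pi^*$ attaining the minimum has a stationary measure $m^*$ such that*

$$m^*(j)\le Ce^{-c(j-s)}m^*(s),\qquad s\le j. \tag{4}$$

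*The stationary measure of the constant policy $a_0$ also satisfies (4).*

This solution is unique, and $g$ is the optimal average cost (Appendix B). The next lemma says that $\phi_s$ hardly depends on states far above $s$. The norm $\|\cdot\|$ of an affine function is the sum of the absolute values of its coefficients, and primes refer to $M'$.

**Lemma 3.2.** *Let $M,M'\in\mathcal M_\Lambda$ have optimal policies $\pi^*,\pi'$. Let $\zeta\ge0$ and $x\le\min(S,S')$. Suppose that for all $j<x$,*

$$\phi'_j(\theta(j,\pi^*(j)))\ge-\zeta\sigma(j)\quad\text{and}\quad\phi_j(\theta'(j,\pi'(j)))\ge-\zeta\sigma(j).$$

*Then $|g-g'|\le C(\zeta+e^{-cx})$, and $\|\phi_s-\phi'_s\|\le C\sigma(s)(\zeta+e^{-c(x-s)})$ for $s<x$. If $x=S=S'$, the exponential terms can be dropped.*

The Kullback–Leibler rate between two triples of Poisson clocks is $I(\theta,\theta')=\sum_{i=1}^3\big(\theta_i\log(\theta_i/\theta'_i)-\theta_i+\theta'_i\big)$. For an affine function $\psi$, put

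$$\mathcal K(\theta,\psi)=\inf\{I(\theta,\theta'):\theta'\in(0,\infty)^3,\ \psi(\theta')\le0\}.$$

The quantities in (1) are $\Delta(s,a)=\phi_s(\theta(s,a))$ and $K(s,a)=\mathcal K(\theta(s,a),\phi_s)$.

**Definition 3.3.** Let $\mathcal M_\Lambda(T)$ be the set of $M\in\mathcal M_\Lambda$ such that $\Delta(s,a)\ge(\log T)^{-\Lambda}$ for all $s<\log^2T$ and $a\neq\pi^*(s)$. A learner is *consistent* if, for every $\Lambda$,

$$\sup_{M\in\mathcal M_\Lambda(T)}\mathrm{Reg}(M,\mathbb L,T)\le T^{o(1)}.$$

This is a uniform version of the consistency of [5, 11]. We use uniformity because the relevant states move up as $T$ grows. Any regret bound polynomial in $\log T$ and in the inverses of these gaps implies it. The gap condition excludes very few MDPs.

**Proposition 3.4.** *Let $\Lambda\ge4$ and draw the $\theta(s,a)$ independently from uniformly bounded densities on $\Theta_{s,a}$. Almost surely, $M\in\mathcal M_\Lambda(T)$ for all large $T$.*

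### 3.2 Learning with Local Clocks

The algorithm takes $T$ and $\Lambda$ as inputs and sets

$$\ell=\log T,\qquad\beta=\ell^{1/3},\qquad H=e^{\sqrt\beta},\qquad\bar S=\min(S,\lfloor\ell^2\rfloor).$$

An episode starts at time $0$ and whenever the queue becomes empty. Below, $N$ denotes the occupation times at the start of the episode.

**Algorithm 1** (one episode).

1. *Estimation.* For $s<\bar S$, let $\hat\theta(s,a)$ be the three empirical rates, each clipped to $[1/\Lambda,\Lambda]$. It is any point of the cube if $N(s,a)=0$. The confidence set consists of the points of $\Theta_{s,a}$ within distance $\sqrt{\beta/N(s,a)}$ of $\hat\theta(s,a)$. If there is none, it consists of the nearest point of $\Theta_{s,a}$.
2. *Optimism.* Solve (3) with $\bar S$ states, minimizing over both the actions and the confidence sets. The minimizing parameters $\tilde\theta(s,a)$ form an MDP $\tilde M\in\mathcal M_\Lambda$, with solution $(\tilde g,\tilde u)$, functions $\tilde\phi_s$ and optimal policy $\tilde\pi$.
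3. *Frontier.* Let $F$ be the lowest state below $\bar S$ that has an action with $N(F,a)<\beta^2$, or $F=\bar S$ if there is none. The *base policy* plays $\tilde\pi$ below $F$, such an action at $F$ if $F<\bar S$, and $a_0$ elsewhere.
4. *Test.* Call a pair $(s,a)$ with $s<F$ *doubtful* if $N(s,a)<\min\{H,N(s,\tilde\pi(s))\}$ and
$$N(s,a)\,\mathcal K(\hat\theta(s,a),\tilde\phi_s)<\log N(s)+\beta. \tag{5}$$
5. *Play.* In the lowest state that has a doubtful action, if any, play such an action. In all other states, follow the base policy.

Step 2 is the optimism of UCRL2 [9], at a confidence level $\beta$ much smaller than $\log T$. Step 4 protects against the failures that such a low level allows. It uses the local clock $N(s)$, an idea also found in the index of IMED-RL [15].

## 4 The Optimal Regret on $\mathcal M_\Lambda$

### 4.1 Main Result

With $\log_+=\max(\log,0)$, define

$$\mathcal L(M,T)=\sum_{s<S}\Gamma(s)\,\log_+\!\big(T\,m^*(s)\big).$$

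By (4), this sum has at most $C\log T$ nonzero terms.

**Theorem 4.1.** *Fix $\Lambda\ge2$ and $0<\varepsilon\le1/2$.*

*(i) There is $T_0$, depending only on $\Lambda,\varepsilon,A,\kappa,\gamma$, such that for all $T\ge T_0$ and all $M\in\mathcal M_\Lambda(T)$,*

$$\mathrm{Reg}(M,\text{Algorithm 1},T)\le\mathcal L(M,T^{1+\varepsilon}).$$

*(ii) For every consistent learner $\mathbb L$ there is $T_0$ such that for all $T\ge T_0$ and all $M\in\mathcal M_\Lambda(T)$,*

$$\mathrm{Reg}(M,\mathbb L,T)\ge\mathcal L(M,T^{1-\varepsilon}).$$

*(iii) A single consistent learner $\mathbb L^*$ satisfies the bound in (i) for every $\Lambda$ and $\varepsilon$.*

For a fixed finite $S$, we recover $\sum_s\Gamma(s)\log T$. The usual queues behave differently.

**Corollary 4.2.** *Let $S=\infty$ and suppose that, unknown to the learner, $\theta(s,a)=\theta_a=(\lambda_a,\mu_a,w_a)$ for all $s$. Suppose that each state has a unique optimal action. Then $\mathbb L^*$ has the following regret, and no consistent learner does asymptotically better.*

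*(a) Let $\gamma=0$ and let a unique action $*$ maximize $\nu_a=\mu_a-\lambda_a$. With $\rho=\lambda_*/\mu_*$ and $K_a=\inf\{I(\theta_a,\theta'):\mu'-\lambda'\ge\nu_*\}$,*

$$\mathrm{Reg}\sim\frac{\kappa}{6\log^2(1/\rho)}\sum_{a\ne*}\frac{1-\nu_a/\nu_*}{K_a}\;\log^3T.$$

*(b) Let $\gamma>0$ and $v(\lambda,\mu,w)=w+(\lambda-\mu)\kappa/\gamma$, and let a unique action $*$ minimize $v(\theta_a)$. With $K_a=\inf\{I(\theta_a,\theta'):v(\theta')\le v(\theta_*)\}$,*

$$\mathrm{Reg}\sim\frac12\sum_{a\ne*}\frac{v(\theta_a)-v(\theta_*)}{K_a}\;\frac{\log^2T}{\log\log T}.$$

*(c) In case (a), truncate the queue at $S\sim x\log T/\log(1/\rho)$ with $x>0$, and suppose that $\Delta(s,a)/\sigma(s)$ stays bounded away from $0$ for $a\ne\pi^*(s)$. Then the constant in (a) is multiplied by $3y^2-2y^3$, where $y=\min(x,1)$.*

Part (c) shows how the dependence on $S$ appears and where it stops.

### 4.2 Comparison with Other Bounds

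The bound of [2] is $\tilde O(\sqrt{AT})$ plus a term of order at least $D^2SA$, with $D$ superexponential in $S$. For admission control with $k$ classes, [17] obtains $O(S\log T+\sqrt{kT\log T})$, and removes $S$ when there are infinitely many servers. On countable state spaces, [1] proves a Bayesian bound of order $\sqrt T$ for parametric families. The works [12, 13] use, as we do, a known stabilizing policy outside a finite set, and they bound the error of a learned policy. In [13], the sample complexity with a generative model is tight up to logarithms. Theorem 4.1 gives a polylogarithmic regret along a single trajectory, with a matching lower bound and with $T_0$ independent of $S$.

The logarithmic laws [3, 4, 5, 14, 15] do not give our result by truncation. Charging $\Gamma(s)\log T$ to each state with $m^*(s)\ge1/T$ overestimates the regret by a factor $3$ in case (a) and $2$ in case (b).

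Like those laws, and unlike the bounds of [2, 17, 18], our theorem depends on the gaps. We claim no worst-case bound for Algorithm 1, and $T_0$ is large. The lower bound does not apply to a learner that is told a parametric form of the rates.

### 4.3 Sketch of the Proof

We show, pair by pair, that the right amount of exploration is given by

$$K(s,a)\,\mathbb E N_T(s,a)=\log_+(Tm^*(s))+o(\log T).$$

For the lower bound, we modify the pair $(s,a)$ so that it becomes optimal. A consistent learner then plays it for a time of order $Tm^*(s)$. In the original MDP, this event has probability at most $T^{o(1)}/(Tm^*(s))$, and a change of measure concludes.

The upper bound has two difficulties. First, the number of relevant states, the span of the bias and the inverse gaps are all powers of $\log T$. The usual lower-order terms would therefore exceed the main term. We bound the error on $\phi_s$ by the confidence widths of a few states above $s$ and near $0$, weighted by the time actually spent there. Each pair then needs only $o(\log T)/K(s,a)$ units of time before its test is accurate.

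Second, the test at $s$ is reliable only up to a probability of about $1/N(s)$, and an error might keep the learner away from $s$. We show that errors alter the policy only from a few states below the lowest one onward. The learner therefore keeps returning to the faulty state, where the local clock advances until the error is corrected.

## 5 Conclusions

In a birth and death process, learning splits asymptotically into one bandit problem per state, and the optimal stationary measure sets the horizon of each problem. This confirms the intuition of [2] in an exact form. Our proof uses the fact that the bias variation at a state is determined by nearby states and by the gain. This may fail in a network of queues, and we do not know whether the same formula holds there.

---

Appendix A proves Theorem 4.1 from the lemmas of Appendix B. Appendix C proves Proposition 3.4 and Corollary 4.2. We take $T$ large, and all $o(\cdot)$ terms are uniform over MDPs and pairs. We set

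$$n=\lceil\ell\log\ell\rceil,\qquad q=\lceil\log^2\ell\rceil .$$

For the policy under discussion, $\theta_j$ is the parameter used in state $j$, and $b_j,d_j$ are the birth and death rates, with $d_0=b_{S-1}=0$. Sums over states are restricted to $j<S$. We often use that $\sigma\ge c$, that $\sigma(j)\le(1+j-s)\sigma(s)$ for $j\ge s$, and that $d_j$ is of order $1+\gamma j$ for $j\ge1$. For $j<S$, the function $\phi_j$ vanishes somewhere in the cube and has gradient at most $C\sigma(j)$. Hence $|\phi_j|\le C\sigma(j)$ on the cube.

## A Proof of Theorem 4.1

### A.1 Time spent in one episode

Attach three independent Poisson processes to each pair, and run them while the pair is in use. We consider the episodes $k$ that start before $T$ and let each run to its end. Their expected number is at most $1+\Lambda T$.

Let $\pi_k$ be the policy played, $\mathbb E_k$ the expectation given the past, $Y_k(j)$ the time spent in $j$, and $t_k(j)=\mathbb E_kY_k(j)$. The vector $t_k$ is proportional to the stationary measure of $\pi_k$, and $t_k(0)=1/b_0$.

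Call a state $s<\bar S$ *wrong* if $|\hat\theta(s,a)-\theta(s,a)|>\sqrt{\beta/N(s,a)}$ for some $a$. Let $J_k$ be the number of wrong states, and call episode $k$ *good* if $J_k=0$. By Step 1, we always have

$$|\tilde\theta-\hat\theta|\le\max\{\sqrt{\beta/N},\,|\hat\theta-\theta|\}. \tag{6}$$

Below $F$, compare the rates of $\pi_k$ in $M$ with those of $\tilde\pi$ in $\tilde M$. They agree within a factor $1+C\beta^{-1/2}$, except in at most $J_k+1$ states, where they agree within a factor $\Lambda^2$. Above $F$, the action is $a_0$. Since $t_k(j)/t_k(s)=\prod_{i=s}^{j-1}b_i/d_{i+1}$, Lemma 3.1 gives

$$t_k(j)\le C^{J_k+1}e^{-c(j-s)}t_k(s),\qquad s\le j. \tag{7}$$

Given that $j$ is visited, $Y_k(j)$ is exponential. Its mean is $1/b_0$ for $j=0$. For $j\ge1$, the gambler's ruin formula gives the mean $\sum_{i=1}^jt_k(j)/(t_k(i)d_i)$, which is at most $C^{J_k+1}$ by (7). Therefore

$$t_k(j)\le C^{J_k+1}\,\mathbb E_k[Y_k(j)\wedge1],\qquad \mathbb E_kY_k(j)^2\le C^{J_k+1}t_k(j). \tag{8}$$

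We also use a *counting bound*. The sum of $Y_k(s)\wedge1$ over the episodes with $\pi_k(s)=a$ and $N(s,a)\le y$ is at most $y+1$. The same holds for the episodes with $N(s)\le y$.

### A.2 Regret when a confidence bound fails

We show that

$$\mathbb E\sum_{k:\,J_k\ge1}\ \sum_j\Delta(j,\pi_k(j))\,Y_k(j)\le e^{-c\beta}. \tag{9}$$

The argument is a local form of the counting of known states in [10].

Call a state $x<F$ *misleading* if some action $a$ satisfies one of the following:

- $N(x,a)\ge H$ and $|\hat\theta(x,a)-\theta(x,a)|>H^{-1/3}$;
- $N(x,a)<H$ and $N(x,a)\,I(\hat\theta(x,a),\theta(x,a))\ge\log N(x)+\beta$.

Let $x_k$ be the lowest state below $\bar S$ that is misleading or has $N(x,\pi_k(x))<H$. If there is none, let $x_k=\bar S$. Note that $x_k\le F$.

**The policy is optimal below $x_k-q$.** Let $j<x_k$. No state below $x_k$ has a doubtful action, since the lowest such state would play an action with $N<H$. So $\pi_k(j)=\tilde\pi(j)$ and $N(j,\tilde\pi(j))\ge H$. By (6), every action at $j$ with $N\ge H$ satisfies $|\tilde\theta-\theta|\le2H^{-1/3}$. With $\zeta=CH^{-1/3}$, this gives

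$$\phi_j(\tilde\theta(j,\tilde\pi(j)))\ge-\zeta\sigma(j).$$

Now let $a=\pi^*(j)$. If $N(j,a)\ge H$, then $\tilde\phi_j(\theta(j,a))\ge-\zeta\sigma(j)$ for the same reason. Otherwise, since $a$ is not doubtful and $j$ is not misleading,

$$N(j,a)\,\mathcal K(\hat\theta(j,a),\tilde\phi_j)\ge\log N(j)+\beta>N(j,a)\,I(\hat\theta(j,a),\theta(j,a)),$$

which forces $\tilde\phi_j(\theta(j,a))>0$.

Lemma 3.2 thus applies to $M$ and $\tilde M$. Since $\tilde\phi_j(\tilde\theta(j,\tilde\pi(j)))=0$, it gives

$$\Delta(j,\pi_k(j))\le C\sigma(j)\big(H^{-1/3}+e^{-c(x_k-j)}\big).$$

For $j<x_k-q$ this is less than $\ell^{-\Lambda}$, so $\pi_k(j)=\pi^*(j)$.

**Cost of an episode.** Let $R_k=\sum_j\Delta(j,\pi_k(j))t_k(j)$.

If $x_k=\bar S=S$, the exponential term above is absent and $R_k=0$.

If $x_k=\bar S<S$, the policy equals $\pi^*$ below $\bar S-q$ and $a_0$ from $\bar S$ on. Then $R_k\le e^{-c\ell^2}$, which is negligible even over $1+\Lambda T$ episodes.

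If $x_k<\bar S$, we have $t_k(j)\le(C\ell^2)^qt_k(x_k)$ for $x_k-q\le j\le x_k$. With (7) and (8),

$$R_k\le C^{J_k}e^{C\log^3\ell}\ \mathbb E_k[Y_k(x_k)\wedge1]. \tag{10}$$

**Summation.** Write $\hat\theta_\tau$ for the estimate of a pair after $\tau$ units of its own time. Let $J$ be the number of states below $\bar S$ where some pair has $\tau|\hat\theta_\tau-\theta|^2>\beta$ for some $\tau\le T$. Then $J_k\le J$.

Put $X_x=T$ if some pair at $x$ has $|\hat\theta_\tau-\theta|>H^{-1/3}$ for some $\tau\in[H,T]$. Otherwise put

$$X_x=T\wedge\max_a\sup_{\tau\le H}\exp\big(\tau I(\hat\theta_\tau,\theta)-\beta\big).$$

State $x$ can be misleading only while $N(x)\le X_x$. The counting bound gives

$$\sum_{k:\,x_k<\bar S}Y_k(x_k)\wedge1\le C\ell^2H+\sum_{x<\bar S}X_x .$$

By Lemma B.1,

$$\mathbb EX_x\le CT\ell e^{-cH^{1/3}}+CH^3\ell e^{-\beta}\le e^{-\beta/2},$$

and each state is counted in $J$ with probability at most $e^{-c\beta}$. Different states use independent Poisson processes. Hence

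$$\mathbb E[C^J\mathbf 1_{J\ge1}]\le(1+Ce^{-c\beta})^{\ell^2}-1,\qquad\mathbb E[C^JX_x]\le C\,\mathbb E[C^J]\,\mathbb EX_x .$$

Since $e^{C\log^3\ell}\,\ell^4H=e^{o(\beta)}$, summing (10) proves (9).

### A.3 Regret when the confidence bounds hold

In this subsection, sums over $k$ run over good episodes.

**Confidence widths.** For $x<\bar S$, (8) and the counting bound show that the expected time spent in $x$ while $F=x$ is at most $C\beta^2$. By (7),

$$\mathbb E\sum_{k:\,F\le j}t_k(j)\le C\beta^2,\qquad j<\bar S. \tag{11}$$

Let $r_k(j)=\sqrt{\beta/N(j,\pi_k(j))}$ for $j<F$, and $r_k(j)=1$ for $j\ge F$. As in [16], we discard small widths, and set $\bar r_k=r_k\mathbf 1\{r_k\ge\ell^{-\Lambda-3}\}$.

For a given pair, the sum of $(Y_k\wedge1)\beta/N$ over the episodes that play it with $\beta^2\le N\le\beta\ell^{2\Lambda+6}$ is at most $C\beta\log\ell$. With (8) and (11),

$$\mathbb E\sum_kt_k(j)\,\bar r_k(j)^2\le C\beta^2,\qquad j<\bar S. \tag{12}$$

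**Error on $\phi_s$.** In a good episode, $\tilde\phi_j(\theta(j,a))\ge0$ for all pairs. For $j<\bar S$, this holds because $\theta(j,a)$ lies in its confidence set. For $j\ge\bar S$, it holds because $\kappa j\ge\tilde g$. Identity (19) along $\pi^*$ therefore gives

$$g-\tilde g\ge0,\qquad d_s(\tilde u-u)(s)\le C(g-\tilde g).$$

Now let $m$ and $\theta_j$ refer to the base policy in $M$. It differs from $\pi_k$ in at most one state, so $m(j)/m(s)\le Ct_k(j)/t_k(s)$. Put

$$e_k(s)=\sum_{j\ge s}\frac{m(j)}{m(s)}\,\tilde\phi_j(\theta_j).$$

Identity (19) along the base policy gives $g-\tilde g\le e_k(0)$ and $d_s(u-\tilde u)(s)\le e_k(s)$. By detailed balance, $e_k(s+1)/d_{s+1}\le e_k(s)/b_s$ when $s+1<S$. Together,

$$\|\tilde\phi_s-\phi_s\|\le C\big(e_k(s)+e_k(0)\big). \tag{13}$$

We have $\tilde\phi_j(\theta_j)\le C\sigma(j)r_k(j)$ for $j<\bar S$. Here we use that a doubtful action has been played for less time than $\tilde\pi(j)$. For $j\ge\bar S$, we have $\tilde\phi_j(\theta_j)\le Cj$.

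Let $s<n$. By (7), the terms of $e_k(s)$ with $j>s+q$ or $\bar r_k(j)=0$ sum to at most $C\ell^{-\Lambda-1}$. Applying Cauchy–Schwarz to the others,

$$e_k(s)\le C\sigma(s)\Big(\sum_{j=s}^{s+q}\frac{t_k(j)}{t_k(s)}\bar r_k(j)^2\Big)^{1/2}+C\ell^{-\Lambda-1}. \tag{14}$$

**Time spent on one pair.** Fix a suboptimal pair $(s,a)$ with $s<n$. Write $\Delta$ and $K$ for its gap and information rate, and set $\delta=\Delta/\sigma(s)$ and $\eta=\ell^{-1/12}$. We split the good episodes with $\pi_k(s)=a$ into four groups and bound the expected time spent in $s$ in each.

1. *Episodes with $F\le s$.* They contribute at most $C\beta^2$, by (11).

2. *Episodes with $N(s,a)\le\beta/(\eta\delta)^2$.* They contribute at most $C\beta/(\eta\delta)^2$, by (8) and the counting bound.

3. *Episodes with $e_k(s)+e_k(0)>\eta\Delta$.* By (14) and $t_k(s)\le Ct_k(0)$, they satisfy
$$t_k(s)\le\frac C{(\eta\delta)^2}\sum_{j\in[0,q]\cup[s,s+q]}t_k(j)\bar r_k(j)^2 .$$
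By (12), they contribute at most $Cq\beta^2/(\eta\delta)^2$.

4. *The remaining episodes.* Here $|\hat\theta-\theta|\le\eta\delta$ and $|\tilde\theta-\theta|\le2\eta\delta$ at $(s,a)$, and $\|\tilde\phi_s-\phi_s\|\le C\eta\Delta$ by (13). Thus $\tilde\phi_s(\tilde\theta(s,a))>0$, so $a\ne\tilde\pi(s)$ and the pair is doubtful. By (5) and Lemma B.4,
$$N(s,a)\le B:=\frac{\log_+N_T(s)+\beta}{(1-C\eta)K}.$$
The total time in this group is at most $B+\max_kY_k(s)$, the maximum being over the group. By the second bound in (8), its expectation $y$ satisfies $y\le\mathbb EB+C\sqrt y$.

By Lemma B.4, $K\le C\delta^2\le C$. By (9), the episodes that are not good add a time $o(1)$. Hence

$$K\,\mathbb EN_T(s,a)\le\mathbb E\log_+N_T(s)+C\ell^{11/12}.$$

Using $N_T(s)\le T$ first shows that the quantity $W$ of Lemma B.3 is at most $\ell^C$. That lemma then gives

$$\mathbb EN_T(s)\le CTm^*(s)+\ell^C,\qquad s<n. \tag{15}$$

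By Jensen's inequality,

$$K(s,a)\,\mathbb EN_T(s,a)\le\log_+(Tm^*(s))+C\ell^{11/12},\qquad s<n. \tag{16}$$

### A.4 Proof of (i) and (iii)

By Lemma B.2, the regret is at most $\sum_{s,a}\Delta(s,a)\mathbb EN_T(s,a)+C$.

A state with $m^*(s)\ge T^{-1-\varepsilon/2}$ lies below $n$, by (4). By (16), it contributes at most

$$\Gamma(s)\big(\log(T^{1+\varepsilon}m^*(s))-\varepsilon\ell/4\big).$$

If there are other states, let $z\le C\ell$ be the first state with $m^*(z)<1/T$. By (15), good episodes spend an expected time at most $\ell^C$ in $z$. The part of the last episode after $T$ adds at most $C$, by the Markov property. By (7), they spend an expected time at most $\ell^Ce^{-c(j-z)}$ in any $j\ge z$.

Below $\ell^2$, successive values of $m^*$ have ratio at least $c\ell^{-2}$. So $m^*(j)<T^{-1-\varepsilon/2}$ implies $j-z\ge c\varepsilon\ell/\log\ell$. With (9), all such states together contribute $o(1)$.

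Since $\Gamma(0)\ge c$, the slack $\Gamma(0)\varepsilon\ell/4$ absorbs the remaining constants. This proves (i).

For (iii), choose $T_\Lambda\uparrow\infty$, over integers $\Lambda$, so that (i) holds with $\varepsilon=1/\Lambda$ for $T\ge T_\Lambda$. Let $\mathbb L^*$ run Algorithm 1 with the largest $\Lambda$ such that $T_\Lambda\le T$. The classes $\mathcal M_\Lambda(T)$ increase with $\Lambda$, so $\mathbb L^*$ satisfies the bound for every $\Lambda$ and $\varepsilon$. It is consistent because $\mathcal L(M,T^2)\le\ell^C$ on $\mathcal M_\Lambda(T)$.

### A.5 Proof of (ii)

Let $G=\{s:m^*(s)\ge T^{-1+\varepsilon}\}$. Fix $s\in G$ and $a\ne\pi^*(s)$, and write $\theta=\theta(s,a)$ and $K=K(s,a)$.

**The alternative.** Let $\theta^\circ$ attain the infimum that defines $K$, so that $\phi_s(\theta^\circ)=0$. Put $\xi=\ell^{-\Lambda-3}$ and $\theta'=\theta^\circ-(0,0,\xi)$. Let $M'$ be $M$ with $\theta(s,a)$ replaced by $\theta'$.

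By Lemma B.4 and its proof, $\theta'$ lies in a fixed compact subset of $(0,\infty)^3$, and

$$\sqrt{I(\theta,\theta')}\le\sqrt K+C\xi=(1+o(1))\sqrt K.$$

For $s\ge C$ we have $u(s),u(s+1)\ge0$. Then $\lambda^\circ\le\lambda$ and $\mu^\circ\ge\mu$, because otherwise resetting that coordinate would lower $I$ and keep $\phi_s\le0$. So (2) is preserved for such $s$, and $M'\in\mathcal M_{\Lambda'}$ for a constant $\Lambda'$.

Lemma 3.2, with $x=S$ and $\zeta=C\xi$, gives $\|\phi'_j-\phi_j\|\le C\ell^{-\Lambda-1}$ for $j<\ell^2$. In these states, every suboptimal pair other than $(s,a)$ keeps a gap of at least $\ell^{-\Lambda}/2$.

Apply (19) at state $0$ in $M'$ along two policies. Along $\pi^*$ modified to play $a$ in $s$, it gives $g-g'\ge c\,\xi\,m^*(s)$. Along $\pi^*$, it gives

$$g-g'\le m^*(s)\Delta'(s,\pi^*(s))+e^{-c\ell^2}.$$

Hence $\Delta'(s,\pi^*(s))\ge c\xi$. So $a$ is the optimal action at $s$ in $M'$, and $M'\in\mathcal M_{\Lambda''}(T)$ for a constant $\Lambda''$. The two optimal policies agree below $s$, so the optimal stationary measure of $M'$ satisfies $m'(s)\ge c\,m^*(s)$.

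**Change of measure.** By consistency and Lemma B.2, the quantity $W$ of Lemma B.3 is at most $T^{o(1)}$ in both $M$ and $M'$. The expected time spent in states $j\ge n$ is at most $CT/n=o(T)$, since these states cost at least $\kappa n$ per unit of time.

Consider the event $E=\{N_T(s,a)\ge Tm'(s)/2\}$. Since $Tm'(s)\ge cT^\varepsilon$, Lemma B.3 in $M'$ gives $\mathbb P'(E)=1-o(1)$. Markov's inequality in $M$ gives $\mathbb P(E)\le T^{o(1)}/(Tm^*(s))$.

The Kullback–Leibler divergence between the laws of the observations under $M$ and $M'$ is $I(\theta,\theta')\,\mathbb EN_T(s,a)$. By data processing, as in [7], it is at least $\mathbb P(E^c)\log(1/\mathbb P'(E^c))-\log2$. To use this, we need a quantitative bound on $\mathbb P'(E^c)$, which we now derive.

Let $\tau$ be the first time at which the learner has spent $T/4$ units of time in states $j\ge n$. Let $W_T$ be the time spent on suboptimal pairs below $n$, and put $y=Tm'(s)$. By identity (20) in $M'$, the event $E^c$ implies one of

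$$\tau\le T,\qquad W_T\ge cy,\qquad |Z_T|\ge cy.$$

The second event has probability at most $T^{o(1)}/y$, by Markov's inequality. The third has probability at most $T^{o(1)}/y$, by (21) and Chebyshev's inequality. The first has probability at most $T^{-1+o(1)}$, by the last assertion of Lemma B.2 and Markov's inequality. Thus $\mathbb P'(E^c)\le T^{o(1)}/(Tm^*(s))$. As $\mathbb P(E^c)=1-o(1)$,

$$K(s,a)\,\mathbb EN_T(s,a)\ge\log(Tm^*(s))-o(\ell). \tag{17}$$

**Summation.** By Lemma B.2 and (17),

$$\mathrm{Reg}\ge\sum_{s\in G}\Gamma(s)\big(\log(Tm^*(s))-o(\ell)\big)-C\sum_{s<2n}\sigma(s).$$

The set $G$ contains all the states below $c\ell/\log\ell$, and $\Gamma\ge c\sigma$ by Lemma B.4. The last sum is therefore at most $C\log^4\ell\,\sum_{s\in G}\Gamma(s)$. For large $T$, the right side is at least

$$\sum_{s\in G}\Gamma(s)\big(\log(Tm^*(s))-\varepsilon\ell\big)=\mathcal L(M,T^{1-\varepsilon}).\qquad\blacksquare$$

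## B Technical Lemmas

### B.1 The optimality equation

Consider a policy whose stationary measure $m$ has a geometric tail. Let $g$ be any number and $u$ any sequence of polynomial growth with $u(0)=u(S)=0$. Detailed balance, $m(j)b_j=m(j+1)d_{j+1}$, makes the sum of $m(j)\phi_j(\theta_j)$ telescope:

$$m(s)d_su(s)=\sum_{j\ge s}m(j)\big(\kappa j+w_j-g-\phi_j(\theta_j)\big). \tag{18}$$

Subtracting this identity from the one for a second pair $(g',u')$,

$$m(s)d_s(u'-u)(s)=\sum_{j\ge s}m(j)\big(g-g'+\phi_j(\theta_j)-\phi'_j(\theta_j)\big). \tag{19}$$

Both left sides vanish at $s=0$.

*Proof of Lemma 3.1.* For the policy $a_0$, (4) follows from (2) and the product formula for its stationary measure.

Let $S<\infty$. Given $g$, the equations (3) for $s\ge1$ determine $u$ backwards:

$$u(s)=\min_a\frac{\kappa s+w-g+\lambda u(s+1)}{\mu+\gamma(s-1)}.$$

The remaining expression $\min_a(w-g+\lambda u(1))$ is continuous and strictly decreasing in $g$. It is positive at $g=0$ and tends to $-\infty$, so it has a unique root $g>0$. The same argument solves Step 2 of Algorithm 1.

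Along the policy $a_0$, we have $\phi_j(\theta_j)\ge0$. So (18) gives $g\le C$ and $u(s)\le C\sigma(s)$.

Along a policy that attains the minimum, $\phi_j(\theta_j)=0$. For $s\ge s_0:=\lceil 2g/\kappa\rceil$, (18) gives

$$\frac{\kappa s}2\sum_{j\ge s}m^*(j)\le m^*(s)d_su(s)\le C(1+s)m^*(s).$$

Thus $u(s)\ge c\sigma(s)$ and $\sum_{j\ge s}m^*(j)\le Cm^*(s)$. The second inequality extends to $s<s_0$, because $m^*(j+1)\le\Lambda^2m^*(j)$. It shows that the tail sums of $m^*$ decay geometrically, which gives (4). Then (18) gives $|u|\le C\sigma$.

For $S=\infty$, take a pointwise limit of $(g,u,\pi^*)$ along a subsequence of finite buffers. All the bounds pass to the limit. ∎

*Proof of Lemma 3.2.* For $j\ge x$, we have $\phi'_j\ge-C\sigma(j)$ on the cube, including when $j\ge S'$. Identity (19) along $\pi^*$ and (4) give $g'-g\le C(\zeta+e^{-cx})$ and

$$d_s(u'-u)(s)\le C|g-g'|+C\sigma(s)\big(\zeta+e^{-c(x-s)}\big),\qquad s<x.$$

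If $S'>S$, we first replace $u'(S)$ by $0$ in order to use (19). This changes $\phi'_{S-1}$ by at most $C\sigma(S-1)$, which the exponential terms absorb.

Exchanging $M$ and $M'$ gives the opposite inequalities. These bound all the coefficients of $\phi_s-\phi'_s$, except $(u-u')(x)$ when $s=x-1$. That coefficient is at most $C\sigma(s)$, and it is zero if $x=S=S'$. ∎

Taking $M'=M$ and $\zeta=0$ shows that the solution in Lemma 3.1 is unique.

### B.2 Probability of the confidence bounds

**Lemma B.1.** *For each pair and each $z\ge1$,*

$$\mathbb P\big(\exists\tau\le T:\tau|\hat\theta_\tau-\theta|^2\ge z\big)\le C\ell e^{-cz},\qquad\mathbb P\big(\exists\tau\le H:\tau I(\hat\theta_\tau,\theta)\ge z\big)\le CH^3e^{-z}.$$

*Proof.* The first event requires $\tau\ge z/(3\Lambda^2)$. Cover this range by $C\ell$ intervals $[y,2y]$. Clipping only reduces the error, so on such an interval a compensated Poisson process must exceed $\sqrt{zy/3}$ in absolute value. Since $z\le Cy$, Bernstein's maximal inequality bounds the probability of this by $6e^{-cz}$.

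For the second event, round each coordinate of $\hat\theta_\tau$ towards $\theta$, onto the grid $\theta+H^{-1}\mathbb Z^3$. Call the result $\theta'$. Each $\theta'_i$ lies between $\theta_i$ and the unclipped empirical rate. The log-likelihood ratio of $\theta'$ against $\theta$ at time $\tau$ is therefore at least

$$\tau I(\theta',\theta)\ge\tau I(\hat\theta_\tau,\theta)-C.$$

There are at most $CH^3$ grid points in the cube. For each, the likelihood ratio is a nonnegative martingale of mean one, so it ever reaches $e^{z-C}$ with probability at most $e^{C-z}$. ∎

### B.3 Regret and occupation times

**Lemma B.2.** *For $M\in\mathcal M_\Lambda(T)$ and any learner,*

$$(1-o(1))\sum_{s<n,\,a}\Delta(s,a)\,\mathbb EN_T(s,a)-C\sum_{s<2n}\sigma(s)\ \le\ \mathrm{Reg}\ \le\ \sum_{s,a}\Delta(s,a)\,\mathbb EN_T(s,a)+C.$$

*Moreover, $\sum_{s\ge n}\mathbb EN_T(s)\le C(\mathrm{Reg}+\ell^3)$.*

*Proof.* The queue length is dominated by a Poisson process, so Dynkin's formula applies to $h(s)=\sum_{j\le s}u(j)$ for any pair $(g,u)$ as in (18). It gives

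$$\mathbb E[\text{cost}]=Tg+\sum_{s,a}\phi_s(\theta(s,a))\,\mathbb EN_T(s,a)-\mathbb Eh(s_T).$$

For the solution of (3), $h\ge-C$ by Lemma 3.1. This proves the upper bound.

For the other two assertions, let $M'$ be $M$ truncated to $\min(S,2n)$ states, with $w$ lowered by $1/(2\Lambda)$ in all states $s\ge n$. Then $M'\in\mathcal M_{2\Lambda}$. If $S\le n$, then $M'=M$. Otherwise, apply Lemma 3.2 with $\zeta=0$ and $x=n$. In both cases, $T|g-g'|=o(1)$.

We have $\phi'_s(\theta(s,a))\ge0$ for $s<n$ and $\phi'_s(\theta(s,a))\ge1/(2\Lambda)$ for $s\ge n$. Beyond the truncation, this holds because $\kappa s\ge g'+1$. Also $|h'|\le C\sum_{s<2n}\sigma(s)=o(\ell^3)$. Dynkin's formula for $(g',u')$ proves the last assertion.

Now let $M'$ be the same truncation without lowering $w$. Lemma 3.2, with $\zeta=0$ and $x=\min(S,2n)$, gives $T|g-g'|=o(1)$ and $\|\phi'_s-\phi_s\|\le e^{-cn}=o(\ell^{-\Lambda})$ for $s<n$. Since $\phi'_s(\theta(s,a))\ge0$ for all pairs, Dynkin's formula for $(g',u')$ gives the lower bound. ∎

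Without the gap condition, the same argument gives $\mathrm{Reg}\ge-\ell^3$. Since $\pi^*$ has average cost $g$ by (18), this confirms that $g$ is the optimal average cost.

**Lemma B.3.** *Let $M\in\mathcal M_\Lambda(T)$ and consider any learner. Let $T_n$ be the time spent below $n$ up to time $T$. Let $W_T$ be the part of that time spent on suboptimal pairs, and $W=\mathbb EW_T$. Put $\bar m=m^*/\sum_{j<n}m^*(j)$. For $s<n$,*

$$N_T(s,\pi^*(s))=\bar m(s)T_n+Z_T+O(n+W_T), \tag{20}$$

*where $Z$ is a martingale started at $0$ and*

$$\mathbb EZ_T^2\le Cn\big(Tm^*(s)+W+n\big). \tag{21}$$

*In particular, $\mathbb EN_T(s)\le C(Tm^*(s)+W+n)$.*

*Proof.* With the rates of $\pi^*$, put

$$v(j)=\frac1{\bar m(j)d_j}\sum_{j\le i<n}\bar m(i)\big(\mathbf 1_{i=s}-\bar m(s)\big)$$

for $1\le j<\min(n,S)$, and $v(j)=0$ otherwise. Detailed balance gives $b_jv(j+1)-d_jv(j)=\bar m(s)-\mathbf 1_{j=s}$ for $j<n$. Separating the cases $j\le s$ and $j>s$ and using (4),

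$$d_j|v(j)|+b_j|v(j+1)|\le C\min\{1,m^*(s)/m^*(j)\}.$$

The function $V(j)=\sum_{i\le j}v(i)$ is bounded by $Cn$. Its drift is zero in states $j\ge n$, and it changes by at most $C$ when a suboptimal action is used. The martingale decomposition of $V(s_t)$ gives (20). Taking expectations gives the bound on $\mathbb EN_T(s)$.

The expected quadratic variation of the martingale is at most

$$C\sum_{j<n}\mathbb EN_T(j)\min\{1,m^*(s)/m^*(j)\}.$$

The bound on $\mathbb EN_T(j)$ just proved then gives (21). ∎

### B.4 Information rates

**Lemma B.4.** *Let $(s,a)$ be a suboptimal pair of $M\in\mathcal M_\Lambda$, with parameter $\theta$, gap $\Delta$ and information rate $K$. Put $\delta=\Delta/\sigma(s)\le C$. Then $c\delta^2\le K\le C\delta^2$, and so $\Delta/K\ge c\sigma(s)$. If $\eta\le c$, $|\hat\theta-\theta|\le\eta\delta$ and $\|\psi-\phi_s\|\le\eta\Delta$, then*

$$|\mathcal K(\hat\theta,\psi)-K|\le C\eta K.$$

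*Proof.* Since $\phi_s$ vanishes at the parameter of the optimal action, $K\le C$. Sublevel sets of $I(\theta,\cdot)$ are compact, so we may work in a fixed compact box of $(0,\infty)^3$. There, $\sqrt I$ is comparable to the Euclidean distance. It is also Lipschitz in both arguments, because $|\nabla I|\le C|\theta-\theta'|$.

The bound $|\nabla\phi_s|\le C\sigma(s)$ gives $K\ge c\delta^2$.

By Lemma 3.1, the coefficient of $w$ or that of $\mu$ in $\phi_s$ has absolute value at least $c\sigma(s)$. So $\phi_s$ can be lowered by $y\le c\sigma(s)$ by moving one coordinate a distance at most $Cy/\sigma(s)$. This gives $K\le C\delta^2$ for small $\delta$, and $K\le C$ covers the other values.

For small $\eta$, the function $\psi$ has the same property. On the box, it differs from $\phi_s$ by at most $C\eta\Delta$. A point feasible for one infimum is thus within $C\eta\delta$ of a point feasible for the other. Hence

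$$\big|\sqrt{\mathcal K(\hat\theta,\psi)}-\sqrt K\big|\le C\eta\delta\le C\eta\sqrt K.\qquad\blacksquare$$

## C Generic and Homogeneous Rates

*Proof of Proposition 3.4.* Fix all parameters except $w(s,a)$. Suppose that, for some value of $w(s,a)$, an action other than $a$ is optimal at $s$. Raising $w(s,a)$ by $y$ keeps $(g,u)$ a solution of (3) with the properties of Lemma 3.1. By uniqueness, it raises $\Delta(s,a)$ by exactly $y$.

The values of $w(s,a)$ for which another action is optimal and $\Delta(s,a)\le y$ therefore lie in an interval of length $y$. This event has probability $O(y)$, uniformly in $s$. Almost surely there are no ties and, by the Borel–Cantelli lemma, $\Delta(s,a)\ge s^{-2}$ for all large $s$ and all $a\ne\pi^*(s)$. For large $T$, these gaps are thus at least $\ell^{-4}$ in all states $s<\ell^2$. ∎

*Proof of Corollary 4.2.* (a) The sequence $x_s=u(s)/s$ is bounded and eventually positive. It satisfies $x_s=\Psi(x_{s+1})+o(1)$, where $\Psi(x)=\min_a(\kappa+\lambda_ax)/\mu_a$ is continuous and increasing. Its upper and lower limits are therefore nonnegative fixed points of $\Psi$, and the only such point is $\kappa/\nu_*$. Hence

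$$\phi_s(\lambda,\mu,w)/s\to\kappa\big(1-(\mu-\lambda)/\nu_*\big).$$

The action $*$ is optimal for large $s$, and the gaps are bounded below, so Theorem 4.1 applies. We have $\log m^*(s)=s\log\rho+O(1)$, and by Lemma B.4, $\Gamma(s)\sim\kappa s\sum_{a\ne*}(1-\nu_a/\nu_*)/K_a$. It remains to note that

$$\sum_ss\big(\ell-s\log(1/\rho)\big)_+\sim\frac{\ell^3}{6\log^2(1/\rho)},$$

and to let $\varepsilon\to0$.

(b) Here $u$ is bounded, so (3) gives $u(s)\to\kappa/\gamma$. Hence $\phi_s\to v-v(\theta_*)$, the gaps are bounded below, and $\Gamma(s)\to\sum_{a\ne*}(v(\theta_a)-v(\theta_*))/K_a$. Moreover $\log(1/m^*(s))\sim s\log s$, and

$$\sum_s(\ell-s\log s)_+\sim\frac{\ell^2}{2\log\ell}.$$

(c) Apply Lemma 3.2 with $\zeta=0$ to the finite and infinite queues. Their optimal policies agree except in a bounded number of top states. By Lemma B.4, the ratio of their coefficients $\Gamma(s)$ tends to $1$ as $S-s\to\infty$. By the assumption on the gaps, each state contributes $O(\ell^2)$, so any $o(\ell)$ top states are negligible. Restricting the sum in (a) to $s<S$ multiplies it by $6\int_0^yt(1-t)\,dt=3y^2-2y^3$. ∎
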